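\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gN}{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\title{Competition and Collusion among Asymmetric Platforms:\\ Sharp Thresholds for the Existence of Price Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how strong network externalities can be before platform competition loses its pure-strategy price equilibrium. The model has logit tastes, linear externalities, an outside option, and any number of sides and of asymmetric platforms. Let $\kappa$ be the largest total externality that a side receives or exerts, relative to its taste heterogeneity, with within-side congestion left out. We prove that competing platforms have an equilibrium whenever $\kappa\le 27/16$, and that every partition of the platforms into cartels has one whenever $\kappa\le1$. In these ranges the first-order conditions characterize equilibrium. Neither constant can be increased. The first is sharp for a duopoly with only cross-side externalities, and the second for three platforms with different within-side externalities. With three or more identical competing platforms, $\kappa<2$ suffices. The usual conditions that keep users from tipping do not guarantee an equilibrium, however much they are tightened.
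\end{abstract}

\section{Introduction}

Marketplaces, app stores, newspapers and dating services sell one group of users access to another. The firms in these markets are seldom alike. They differ in quality, in cost and in how well they match their users, and many potential users join none of them. To predict the effect of a cartel or a merger in such a market, one computes a Nash equilibrium in prices before and after the change. This presupposes that an equilibrium exists.

The most direct model for this purpose combines logit tastes with linear network benefits. \citet{chica2025} study it with an outside option and compare competition with collusion. Their equilibrium analysis is for identical platforms and sufficiently small cross-side externalities, and it checks optimality by a local second-order condition. They name platform asymmetries as an open direction. The obstacle is that a price cut on one side rearranges the users of every rival on every side. Demand is known only implicitly, and it no longer has the structure that makes ordinary logit oligopoly tractable.

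We find the exact strength of externalities up to which this model is guaranteed a pure-strategy equilibrium. The platforms may differ in their qualities, costs and externality matrices, and the externalities may have any signs. We measure strength by an index $\kappa$, which is the largest total externality that a side receives or exerts, divided by the heterogeneity in that side's tastes. Negative within-side externalities do not count toward $\kappa$ and may be arbitrarily large.

We prove that competing platforms have an equilibrium whenever $\kappa\le27/16$, for any number of platforms and sides (Theorem~\ref{thm:cne}). If the platforms may form arbitrary cartels that compete with each other, an equilibrium exists whenever $\kappa\le1$ (Theorem~\ref{thm:cartel}). In both ranges every solution of the first-order conditions is an equilibrium. For comparison, the users' choices are uniquely determined by prices when $\kappa<2$, and with three or more identical competing platforms an equilibrium exists throughout that range (Proposition~\ref{prop:identical}).

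Both thresholds are sharp (Propositions~\ref{prop:duopoly} and~\ref{prop:partial}). As an illustration, take two sides with the same heterogeneity $\beta$, no within-side externalities, and a common cross-side externality $\phi\in(0,2\beta)$. An equilibrium exists for all numbers of platforms and all qualities if and only if $\phi\le 27\beta/16$. It is also essential that $\kappa$ bounds the externality that a side \emph{exerts}. A bound on the externalities that each side receives, together with the logit analogue of the market-sharing condition of \citet{armstrong2006}, does not ensure existence, however small the constants are (Proposition~\ref{prop:exerted}). We do not address the uniqueness of the competitive equilibrium.

The proof writes the curvature of a platform's profit in terms of one linear system, which describes how users are diverted from its rivals. We bound the solution of this system uniformly in the number of platforms and sides. The bound reduces concavity to one inequality for each side, whose tight case is a platform with a third of the users facing a single rival.

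\textbf{Related Literature.} The theory of two-sided markets begins with \citet{rochet2003}, \citet{caillaud2003} and \citet{armstrong2006}. \citet{tan2021} treat identical multi-sided platforms under full market coverage, with general tastes and externalities, and obtain a symmetric equilibrium under a concavity assumption. \citet{chica2025} add the outside option. Following these two papers and \citet{weyl2010}, we take market shares as the choice variable of a deviating platform.

For one side, identical firms and full coverage, existence under logit tastes and linear externalities was studied by \citet{depalma1993} and \citet[Chapter 7]{anderson1992}. The number $27/16$ is not new. It is the concavity bound for the duopoly of that literature. Our contribution is that the same number governs every asymmetric multi-sided market. Without externalities, existence follows from \citet{caplin1991} for single-product firms and from \citet{nocke2018} for multiproduct firms.

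The closest results for asymmetric platforms change either the externalities or the game. \citet{sato2022} and \citet{peitz2024} take network benefits to be logarithmic, which gives closed-form demand and an aggregative game. \citet{maldonado2020} use a related specification on one side. \citet{ekmekci2024} let platforms compete in net fees, and the duopolists of \citet{chen2021} choose market shares rather than prices. We know of no earlier explicit existence condition for price competition among arbitrarily many asymmetric multi-sided platforms with logit tastes and linear externalities. Our counterexample for cartels uses an observation of \citet{du2016}: under network effects, a monopolist may price identical products differently.

\textbf{Organization of the Article:} Section~\ref{sec:model} describes the model. Section~\ref{sec:eq} solves it by backward induction and states the existence results. Section~\ref{sec:non} shows that they are sharp. Section~\ref{sec:disc} discusses their economic meaning, and Section~\ref{sec:concl} concludes. All proofs are in Appendix~\ref{app}.

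\section{The Platform Model with Asymmetries and an Outside Option}\label{sec:model}

There are $N\ge2$ platforms, indexed by $i\in\gN:=\{1,\dots,N\}$, and $d\ge1$ sides, indexed by $k$ and $l$. When $d=2$ we call the sides $b$ and $s$. Each side has a unit mass of users. Platform $i$ charges prices $p^i\in\R^d$ and attracts shares $x^i\in\R^d$. The index $i=0$ denotes the outside option. Logarithms and quotients of vectors are taken coordinatewise, and $\one$ is the vector of ones.

$(i)$ \textbf{Stage 2 (users' choices):} A user on side $k$ picks the alternative $i$ that maximizes
\[
\varepsilon_k^i+a_k^i-p_k^i+(\Phi^ix^i)_k .
\]
Here $a^i\in\R^d$ is the quality of alternative $i$, and $\Phi^i=(\phi^i_{kl})$ is its externality matrix. We set $p^0=0$ and $\Phi^0=0$. The tastes $\varepsilon^i_k$ are i.i.d.\ across alternatives and Gumbel distributed with scale $\beta_k>0$. Let $\beta:=\diag(\beta_1,\dots,\beta_d)$. By the logit formula, the shares are consistent with the users' choices exactly when they are positive and, for some $w\in\R^d$,
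\begin{equation}\label{eq:users}
\beta\log x^i-\Phi^ix^i+w=a^i-p^i\quad(i=0,\dots,N),\qquad \sum_{i=0}^Nx^i=\one .
\end{equation}

$(ii)$ \textbf{Stage 1 (platforms' pricing):} The platforms are partitioned into coalitions. Each coalition $F$ chooses real prices $(p^i)_{i\in F}$ to maximize $\pi_F:=\sum_{i\in F}p^i\cdot x^i$.\footnote{Constant marginal costs are covered by reading $p^i$ as a markup and $a^i$ as quality net of cost. A side of mass $n_k$ is covered by multiplying its utilities and prices by $n_k$.} An \emph{equilibrium} is a pure-strategy Nash equilibrium of this game, so it must withstand all deviations, large or small. When every coalition is a single platform, we call it a \emph{competitive Nash equilibrium} (CNE). The platforms are \emph{identical} if $a^i$ and $\Phi^i$ do not depend on $i\in\gN$. Identical platforms with $d=2$ give the model of \citet{chica2025}.

We use two measures of the externalities. Write $\Phi^i=\Gamma^i-C^i$, where $C^i:=\diag(\max\{-\phi^i_{kk},0\})$ collects the within-side congestion, and let $\gamma_{kl}:=\max_i|\Gamma^i_{kl}|$. Define
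\begin{equation}\label{eq:index}
\kappa:=\max_k\frac1{\beta_k}\max\Big\{\sum_l\gamma_{kl},\ \sum_l\gamma_{lk}\Big\},
\qquad
\sigma:=\max_{0\le i\le N}\ \max_{v\ne0}\frac{v\cdot\Phi^iv}{v\cdot\beta v}.
\end{equation}
The first sum in $\kappa$ is the externality that side $k$ receives, and the second is the one it exerts. Since $2|v_kv_l|\le v_k^2+v_l^2$, we have $0\le\sigma\le\kappa$. For two sides with a common matrix and only cross-side externalities,
\[
\kappa=\frac{\max\{|\phi_{bs}|,|\phi_{sb}|\}}{\min\{\beta_b,\beta_s\}},\qquad
\sigma=\frac{|\phi_{bs}+\phi_{sb}|}{2\sqrt{\beta_b\beta_s}} .
\]
In this case $\sigma<2$ is the market-sharing condition of \citet{armstrong2006}, with transport costs $2\beta_k$.

\section{Equilibrium}\label{sec:eq}

We first show that prices determine shares, and that a coalition can treat its own shares as its choice variable. We then give the first-order conditions and the existence results.

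\subsection*{Stage 2 Solution: Market Shares}

For a coalition $F$, let $R:=\{0,\dots,N\}\setminus F$ be the set of its rivals, including the outside option. Let $X:=\sum_{i\in F}x^i$ and
\[
U_F:=\{(x^i)_{i\in F}:\ x^i_k>0\text{ and }X_k<1\text{ for all }i\in F\text{ and all }k\}.
\]

\begin{proposition}[Existence and uniqueness of market shares]\label{prop:shares}
Suppose that $\sigma<2$. For all prices, \eqref{eq:users} has a unique solution, and it is smooth in the prices. For fixed prices of the rivals, the map from the prices of $F$ to its shares is a bijection onto $U_F$, and $\pi_F$ is smooth on $U_F$.
\end{proposition}

The bound $2$ is the familiar point at which users can tip in a binary logit model \citep{brock2001}. All markets in this paper, including the counterexamples, have $\sigma<2$. No selection among user equilibria is therefore involved.

\subsection*{Stage 1 Solution: Prices}

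Let $A^j:=\beta\diag(\one/x^j)-\Phi^j$. For a coalition $F$, define vectors $(\xi^j)_{j\in R}$ and $g=g^F$ in $\R^d$ by the \emph{diversion system}
\begin{equation}\label{eq:div}
(A^j)^T\xi^j=g\quad(j\in R),\qquad\sum_{j\in R}\xi^j=X .
\end{equation}
Without externalities, $\xi^j_k=X_kx^j_k/(1-X_k)$ is the mass of the coalition's users whose best alternative outside the coalition is $j$.

\begin{proposition}[First-order conditions]\label{prop:foc}
Suppose that $\sigma<2$. Then \eqref{eq:div} has a unique solution, which is continuous in the shares. The shares of $F$ are a critical point of $\pi_F$ on $U_F$ if and only if
\begin{equation}\label{eq:foc}
p^i=\beta\one-(\Phi^i)^Tx^i+g^F\qquad\text{for all }i\in F .
\end{equation}
In particular, every equilibrium satisfies \eqref{eq:foc} for every coalition.
\end{proposition}

The next two theorems are our main results. They hold for all $N$, $d$ and $(a^i)_{i=0}^N$.

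\begin{theorem}[Existence of the CNE]\label{thm:cne}
Suppose that $\kappa\le27/16$. For any prices of its rivals, the profit of a platform is strictly concave in its own shares. A CNE exists, and a price profile is a CNE if and only if it satisfies \eqref{eq:foc} for every platform. If the platforms are identical, a symmetric CNE exists.
\end{theorem}

\begin{theorem}[Existence with arbitrary cartels]\label{thm:cartel}
Suppose that $\kappa\le1$, and fix any partition of the platforms into coalitions. For any prices of its rivals, the profit of a coalition is strictly concave in its own shares. An equilibrium exists, and a price profile is an equilibrium if and only if it satisfies \eqref{eq:foc} for every coalition.
\end{theorem}

When there are several rivals of equal size, the first threshold can be raised to the tipping bound.

\begin{proposition}[Three or more identical platforms]\label{prop:identical}
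Suppose that $N\ge3$, the platforms are identical and $\kappa<2$. Then a symmetric CNE exists, and every symmetric profile that satisfies \eqref{eq:foc} for every platform is a CNE.
\end{proposition}

\subsection*{Interpretation and Implications}

Formula \eqref{eq:foc} charges each side its heterogeneity, subtracts the benefit that it brings to the platform's other users, and adds a market-power term $g^F$. Its right-hand side depends on the shares but not on the qualities. This has the following consequences.

\begin{corollary}[Calibration and uniform cartel prices]\label{cor:calib}
\begin{itemize}
\item[(i)] Fix $\beta$, $(\Phi^i)$ and $a^0$ under the assumptions of Theorem~\ref{thm:cne} or~\ref{thm:cartel}. Every profile of positive shares summing to $\one$ is an equilibrium outcome for exactly one profile of qualities.
\item[(ii)] If $\kappa\le1$, the cartel of all platforms has a unique optimum. If the platforms are also identical, this optimum sets the same prices on all of them.
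\end{itemize}
\end{corollary}

Part (i) justifies recovering qualities net of costs from the first-order conditions. Part (ii) shows that, in this range, the restriction to uniform collusive prices in \citet{chica2025} costs the cartel nothing.

\section{Nonexistence beyond the Thresholds}\label{sec:non}

\subsection*{Competing Platforms}

\begin{proposition}[The threshold $27/16$ is sharp]\label{prop:duopoly}
Let $N=2$ and $\Phi^1=\Phi^2$, and suppose that $\kappa<2$ and $\sigma>27/16$. Then there are qualities for which no CNE exists.
\end{proposition}

Consider a common matrix with $\sigma=\kappa<2$. By Theorem~\ref{thm:cne} and Proposition~\ref{prop:duopoly}, a CNE exists for all $N$ and all qualities if and only if $\kappa\le27/16$. This applies to every symmetric nonnegative matrix with $\sum_l\phi_{kl}=\kappa\beta_k$ for all $k$ and $\kappa<2$, as one sees by taking $v=\one$ in \eqref{eq:index}. The illustration in the introduction is a special case.

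Existence can also fail for two identical platforms, so Proposition~\ref{prop:identical} needs $N\ge3$.

\begin{proposition}[Two identical platforms]\label{prop:sym}
Let $N=d=2$, $\beta_b=\beta_s=1$, $\Phi^1=\Phi^2=1.9\,I$, $a^1=a^2=0$ and $a^0=-n\one$. For all sufficiently large $n$, no CNE exists.
\end{proposition}

This market satisfies the hypotheses of Proposition~3.3 of \citet{chica2025}. The symmetric solution described there should thus be read as a local equilibrium. Theorem~\ref{thm:cne} and Proposition~\ref{prop:identical} give explicit conditions under which it is a Nash equilibrium.

\subsection*{Partial Cartels}

\begin{proposition}[The threshold $1$ is sharp]\label{prop:partial}
For every $\bar\kappa>1$ and every $d$, there is a market with three platforms, platform-specific within-side externalities and $\kappa\le\min\{\bar\kappa,1.01\}$, in which the coalitions $\{1,2\}$ and $\{3\}$ have no equilibrium.
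\end{proposition}

By Theorem~\ref{thm:cne}, the same market has a CNE. It is the formation of the cartel that destroys the equilibrium.

\subsection*{The Externality That a Side Exerts}

The behavior of users can be controlled either by $\sigma$ or by the externalities that each side receives. Neither of these controls the behavior of platforms.

\begin{proposition}[Exerted externalities must be bounded]\label{prop:exerted}
For every $\epsilon>0$ there is a two-sided duopoly with a common externality matrix that satisfies $\sigma\le\epsilon$ and $\sum_l|\phi_{kl}|\le\epsilon\beta_k$ for $k\in\{b,s\}$, and has no CNE.
\end{proposition}

\section{Economic Discussion}\label{sec:disc}

\textbf{Prices can become unstable before users tip:} In Proposition~\ref{prop:duopoly}, the first-order conditions give one platform about a third of each side. When this platform expands, it also erodes its rival's network, so further expansion becomes cheaper. Beyond the threshold this effect makes its profit locally convex along some direction. The first-order conditions still have a solution whenever $\kappa<2$ (Lemma~\ref{lem:fixed}). A numerical solver can therefore return prices in a market that has no equilibrium.

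\textbf{Cartels face an extra choice:} A cartel can concentrate its users on one of its platforms. In Proposition~\ref{prop:partial}, the platform it favors depends on the outsider's price, and each choice leads the outsider to a price that calls for the other. A merger simulation can thus have a pre-merger equilibrium and no post-merger one.

\textbf{A weak externality for one side can be strong for the other:} The market in Proposition~\ref{prop:exerted} resembles a media market. Viewers dislike advertising, but only slightly compared with the dispersion of their tastes. The same nuisance is large compared with advertising margins. A platform then cares mainly about how many advertisers it pushes to its rival, and even a slight network effect among advertisers makes this motive convex.

\textbf{Benchmarks for algorithmic collusion:} \citet{chica2024} measure the collusion of learning algorithms against the symmetric CNE of a two-sided duopoly. Theorem~\ref{thm:cne} certifies this benchmark when $\kappa\le27/16$. For stronger externalities it should be checked against large deviations.

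\section{Conclusions}\label{sec:concl}

For multi-sided platforms with logit tastes, linear externalities and an outside option, we established the following:
\begin{enumerate}
\item A competitive equilibrium exists under arbitrary asymmetries when $\kappa\le27/16$, and this constant is the best possible.
\item An equilibrium exists for every cartel structure when $\kappa\le1$, and this constant is also the best possible.
\item Conditions on $\sigma$ and on received externalities alone cannot guarantee existence.
\end{enumerate}

Several questions remain. We have not shown that the CNE is unique. For a given common matrix with $\sigma\le27/16<\kappa$, our results do not in general decide whether a CNE exists for all qualities. We also do not know whether the threshold for cartels is higher when all platforms share one externality matrix.

\appendix
\section{Appendix}\label{app}

We prove the results in the order in which they were stated. Lemma~\ref{lem:soc} precedes Proposition~\ref{prop:foc}, and Lemmas~\ref{lem:div}--\ref{lem:fixed} precede Theorem~\ref{thm:cne}.

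\begin{proof}[\bf Proof of Proposition~\ref{prop:shares}]
If $y_j>0$, $\sum_jy_j\le1$ and $\sum_jz_j=0$, then
\begin{equation}\label{eq:cs}
\sum_j\frac{z_j^2}{y_j}\ \ge\ \Big(\sum_j|z_j|\Big)^2\ \ge\ 2\sum_jz_j^2 .
\end{equation}
The first inequality is Cauchy--Schwarz. The second holds because each $|z_j|$ is at most half of $\sum_m|z_m|$.

Fix a nonempty set $J$ of alternatives and $Y\in(0,1]^d$. Consider the equations \eqref{eq:users} for $j\in J$, with the constraint $\sum_Jx^j=Y$. Their solutions are the fixed points of the map that splits each $Y_k$ among $J$ by the logit formula. Hence one exists by Brouwer's theorem. By \eqref{eq:cs}, at any positive shares summing to $Y$,
\begin{equation}\label{eq:mono}
\sum_Jz^j\cdot A^jz^j\ge(2-\sigma)\sum_Jz^j\cdot\beta z^j>0\qquad\text{if }\sum_Jz^j=0\text{ and }z\ne0 .
\end{equation}
Suppose that two solutions have shares that differ by $z$. Subtract their equations, multiply by $z^j$ and sum over $j$. The terms with $w$ cancel, and the integral of the left side of \eqref{eq:mono} along the segment between the solutions is zero. Thus $z=0$, and the solution is unique.

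By \eqref{eq:mono}, the square linear system
\begin{equation}\label{eq:lin}
A^jz^j+\omega=0\quad(j\in J),\qquad\sum_Jz^j=0
\end{equation}
has only the zero solution $(z,\omega)$. The same is true with $(A^j)^T$ in place of $A^j$. The implicit function theorem now shows that the solution is smooth in the prices and in $Y$.

Taking $J=\{0,\dots,N\}$ gives the first claim. For the second, take shares in $U_F$ and let $J=R$ and $Y=\one-X$. This determines the rivals' shares and $w=w(X)$. Then \eqref{eq:users} for $i\in F$ gives the only prices that produce the chosen shares. Consequently,
\begin{equation}\label{eq:profit}
\pi_F=\sum_{i\in F}x^i\cdot\big(a^i+\Phi^ix^i-\beta\log x^i\big)-X\cdot w(X),
\end{equation}
which is smooth on $U_F$.
\end{proof}

{\bf Preliminary result for the proof of Proposition~\ref{prop:foc}.}
The statement after \eqref{eq:lin} shows that \eqref{eq:div} has a unique solution, continuous in the shares. Fix the rivals' prices and move the shares of $F$ along the line $x^i+tz^i$, $i\in F$. Primes denote derivatives at $t=0$. For $j\in R$ put $z^j:=(x^j)'$, so that $\sum_{i=0}^Nz^i=0$.

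\begin{lemma}[Derivatives of profit]\label{lem:soc}
If $\sigma<2$, then $\pi_F'=\sum_{i\in F}z^i\cdot\big(p^i+(\Phi^i)^Tx^i-\beta\one-g\big)$ and
\begin{equation}\label{eq:Q}
Q:=-\pi_F''=\sum_k\beta_k\Bigg[\sum_{i\in F}\frac{(z^i_k)^2}{x^i_k}+\sum_{j\in R}\Big(2+\frac{\xi^j_k}{x^j_k}\Big)\frac{(z^j_k)^2}{x^j_k}\Bigg]-2\sum_{i=1}^Nz^i\cdot\Phi^iz^i .
\end{equation}
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:users} twice for $j\in R$ gives
\begin{equation}\label{eq:diff}
A^jz^j+w'=0,\qquad A^j(x^j)''-\beta\,(z^j/x^j)^2+w''=0,
\end{equation}
where the square is coordinatewise. Also $\sum_Rz^j=-X'$ and $\sum_R(x^j)''=0$. Multiply each equation in \eqref{eq:diff} by $\xi^j$, sum over $R$, and use \eqref{eq:div}. This gives
\[
X\cdot w'=g\cdot X',\qquad X\cdot w''=\sum_{j\in R}\sum_k\beta_k\,\xi^j_k\,(z^j_k/x^j_k)^2 .
\]
Multiplying the first equation by $z^j$ instead gives $X'\cdot w'=\sum_Rz^j\cdot A^jz^j$. Both formulas follow by inserting these identities into the derivatives of \eqref{eq:profit}.
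\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:foc}]
Solvability of \eqref{eq:div} was noted above, and \eqref{eq:foc} follows from the formula for $\pi'_F$. In an equilibrium each coalition maximizes $\pi_F$ on the open set $U_F$. Hence \eqref{eq:foc} holds, and $Q\ge0$ in every direction.
\end{proof}

{\bf Preliminary results for the proof of Theorem~\ref{thm:cne}.}
For a coalition $F$, define
\[
T_k:=\sum_{j\in R}|\xi^j_k|,\qquad E_k:=\frac1{\beta_k}\sum_l\gamma_{lk}T_l,\qquad\bar c:=\max_{j,k}\frac{C^j_{kk}}{\beta_k}.
\]
The \emph{range} of a finite family of numbers is its maximum minus its minimum.

\begin{lemma}[Bounds on diversion]\label{lem:div}
Suppose that $\kappa<2$. At all positive shares, the following hold for every side $k$.
\begin{itemize}
\item[(i)] $T_k\le\max\{X_k,1/2,\kappa/2\}\le1$ and $E_k\le\kappa$.
\item[(ii)] $-\kappa\le g_k/\beta_k\le\kappa+(1+\bar c)X_k/(1-X_k)$.
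\item[(iii)] There are numbers $(\rho^j_k)_{j\in R}$ with
\[
\sum_{j\in R}x^j_k\rho^j_k\ge X_k,\qquad\rho^j_k\ge\min\Big\{2,\ \frac{X_k}{1-X_k}-E_k\Big\},
\]
which are either all at least $2$ or have range at most $E_k$.
\end{itemize}
With these numbers, in every direction,
\begin{equation}\label{eq:Qlow}
Q\ge\sum_k\beta_k\Bigg[\sum_{i\in F}\frac{(z^i_k)^2}{x^i_k}+\sum_{j\in R}(2+\rho^j_k)\frac{(z^j_k)^2}{x^j_k}\Bigg]-2\sum_{i=1}^N\sum_{k,l}\gamma_{kl}|z^i_k||z^i_l| .
\end{equation}
\end{lemma}

\begin{proof}
Fix $k$. For $j\in R$ put
\[
y_j:=x^j_k,\qquad\theta_j:=\frac1{1+C^j_{kk}y_j/\beta_k}\in(0,1],\qquad e_j:=\frac1{\beta_k}\sum_l\Gamma^j_{lk}\xi^j_l,\qquad r_j:=\frac{g_k}{\beta_k}+e_j .
\]
Row $k$ of \eqref{eq:div} reads
\begin{equation}\label{eq:row}
\xi^j_k=\theta_jy_jr_j,\qquad\sum_R\theta_jy_jr_j=X_k .
\end{equation}
Moreover $\sum_R|e_j|\le E_k$, so the range of $(r_j)$ is at most $E_k$.

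(i) Let $S^+$ and $S^-$ be the sums of the positive and negative parts of the $\xi^j_k$. Then $T_k=S^++S^-$ and $X_k=S^+-S^->0$. If $S^-=0$, then $T_k=X_k$. Otherwise let $\alpha^+:=\max r_j$ and $\alpha^-:=-\min r_j$, which are both positive. Let $m^+$ and $m^-$ be the sums of $\theta_jy_j$ over the indices with $r_j>0$ and $r_j<0$. Then $S^\pm\le\alpha^\pm m^\pm$, and Cauchy--Schwarz gives
\[
2T_k-X_k=S^++3S^-\le\big(\sqrt{S^+}+\sqrt{S^-}\big)^2\le(\alpha^++\alpha^-)(m^++m^-)\le E_k(1-X_k).
\]
Hence $2T_k\le\max\{1,E_k\}$. In both cases,
\[
T_k\le\max\{X_k,\ 1/2,\ E_k/2\}.
\]
Since $E_k\le\kappa\max_lT_l$ and $\kappa<2$, this forces $\max_lT_l\le1$. Thus $E_k\le\kappa$, and (i) follows.

(ii) We have $(1-X_k)/(1+\bar c)\le\sum_R\theta_jy_j\le1-X_k$. By \eqref{eq:row},
\[
\max r_j\ge\frac{X_k}{1-X_k},\qquad\min r_j\le\frac{(1+\bar c)X_k}{1-X_k}.
\]
Since $r_0=g_k/\beta_k$ and the range is at most $\kappa$, (ii) follows.

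(iii) Put $\rho^j_k:=\max\{\theta_jr_j,\ \min\{r_j,2\}\}$. The first inequality follows from \eqref{eq:row}. The second follows from $r_j\ge\max_mr_m-E_k$. If $\min r_j\ge2$, then all $\rho^j_k\ge2$. Otherwise all $\rho^j_k$ lie in $[\min r_j,\max r_j]$, because $\max r_j>0$.

Finally, substitute $\Phi^i=\Gamma^i-C^i$ in \eqref{eq:Q}. Drop the nonnegative congestion terms of $i\in F$, and bound the terms with $\Gamma^i$ by $\gamma_{kl}$. With its congestion term included, the coefficient of $\beta_k(z^j_k)^2/y_j$ is $2/\theta_j+\theta_jr_j$. This is at least $2+\theta_jr_j$. If $r_j\le2$, it exceeds $2+r_j$ by $(1-\theta_j)(2/\theta_j-r_j)\ge0$. If $r_j>2$, it is at least $2/\theta_j+2\theta_j\ge4$. So it is at least $2+\rho^j_k$, which proves \eqref{eq:Qlow}.
\end{proof}

\begin{lemma}[An inequality for one side]\label{lem:side}
Let $x\in(0,1)$, and let $(y_j)$ be at least two positive numbers with sum $Y:=1-x$. Suppose that $\lambda>0$ and $(\rho_j)$ satisfy one of the following conditions.
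\begin{itemize}
\item[(a)] $\rho_j\ge2$ for all $j$, $\lambda\le9/2$ and $\lambda Y\le4$.
\item[(b)] $\sum_jy_j\rho_j\ge x$, the range of $(\rho_j)$ is at most $E$, $2\le\lambda\le27/8$ and $E^2+(\lambda-2)^2<4$.
\end{itemize}
Then every nonzero $(v,z)$ with $v+\sum_jz_j=0$ satisfies
\[
G:=\Big(\frac1x-\lambda\Big)v^2+\sum_j\Big(\frac{2+\rho_j}{y_j}-\lambda\Big)z_j^2>0 .
\]
\end{lemma}

\begin{proof}
Some $z_j$ is nonzero, and $\sum_jz_j^2/y_j\ge v^2/Y$ by Cauchy--Schwarz.

(a) Since $y_j<Y$ and $1/x+4/Y\ge9$,
\[
G>\Big(\frac1x-\lambda\Big)v^2+(4-\lambda Y)\sum_j\frac{z_j^2}{y_j}\ge\Big(\frac1x+\frac4Y-2\lambda\Big)v^2\ge0 .
\]

(b) Lowering all $\rho_j$ by the same constant lowers $G$, so we may assume $\sum_jy_j\rho_j=x$. Put $b_j:=2+\rho_j$, $s_j:=y_j/Y$ and $M:=\sum_js_jb_j=1+1/Y$. Note that $M>2>E$. The bound on the range gives
\begin{equation}\label{eq:bj}
b_j\ge M-E(1-s_j)>0 .
\end{equation}
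Since $xY^2\le4/27$, we also have
\begin{equation}\label{eq:274}
\frac1x+\frac MY=\frac1{xY^2}\ge\frac{27}4 .
\end{equation}

\emph{Case 1: $M>\lambda Y$.} By \eqref{eq:bj},
\[
b_j-\lambda y_j\ge(1-s_j)(M-E)+s_j(M-\lambda Y).
\]
If $\lambda Y>E$, the right side is strictly larger than $M-\lambda Y>0$. Hence $G>(1/x+M/Y-2\lambda)v^2\ge0$ by \eqref{eq:274}. If $\lambda Y\le E$, the right side is at least $M-E>M-2=x/Y$. Hence
\[
G>\Big(\frac1x+\frac x{Y^2}-\lambda\Big)v^2\ge\Big(\frac2Y-\lambda\Big)v^2\ge0 .
\]

\emph{Case 2: $M\le\lambda Y$.} The function $M/Y=(1+Y)/Y^2$ is decreasing and exceeds $27/8$ at $Y=0.71$. Thus $Y>0.71$, and $t_*:=\lambda x<1$. With $t_j:=\lambda y_j/b_j$,
\[
\frac G\lambda=\Big(\frac1{t_*}-1\Big)v^2+\sum_j\Big(\frac1{t_j}-1\Big)z_j^2 .
\]
This is positive if all $t_j<1$. Otherwise fix $m$ with $t_m=1+\delta$, $\delta\ge0$, and let $u:=\sum_{j\ne m}t_j$. We need two estimates.

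First, \eqref{eq:bj} gives $b_m\ge Ms_m$, so
\begin{equation}\label{eq:est1}
t_m+t_*\le\lambda\Big(\frac YM+1-Y\Big)=\frac\lambda{1+Y}<2 .
\end{equation}
Second, let $\mu:=\min_jb_j+E/2$. On $[\mu-E/2,\mu+E/2]$ the convex function $1/b$ lies below its chord $(2\mu-b)/(\mu^2-E^2/4)$. Therefore
\[
\sum_j\frac{s_j}{b_j}\le\frac{2\mu-M}{\mu^2-E^2/4}\le\frac2{M+\sqrt{M^2-E^2}}\le\frac2{2+\sqrt{4-E^2}}<\frac2\lambda .
\]
The second inequality here is equivalent to $(2\mu-M-\sqrt{M^2-E^2})^2\ge0$. Hence
\begin{equation}\label{eq:est2}
t_m+u<2Y .
\end{equation}

By \eqref{eq:est1} and \eqref{eq:est2}, both $t_*$ and $u$ are less than $1-\delta$. At least one of them is at most $2/3$. Indeed, $t_*>2/3$ implies $x>1/6$, and then $u<2Y-1<2/3$.

All coefficients of $G/\lambda$ other than the $m$th are positive, so $G>0$ if $z_m=0$. Let $z_m\ne0$. By Cauchy--Schwarz, the other terms add up to at least $z_m^2/D$, where
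\[
D:=\frac{t_*}{1-t_*}+\sum_{j\ne m}\frac{t_j}{1-t_j}\le\frac{t_*}{1-t_*}+\frac u{1-u}.
\]
If $\delta=0$, the $m$th term vanishes and $G>0$. If $\delta>0$, one of the last two fractions is at most $2$ and the other is less than $1/\delta-1$. Thus $D<t_m/\delta$, and $G/\lambda\ge z_m^2(1/D-\delta/t_m)>0$.
\end{proof}

\begin{lemma}[Solvability of the first-order conditions]\label{lem:fixed}
If $\kappa<2$, then for every partition some price profile satisfies \eqref{eq:foc} for all coalitions. For identical competing platforms, some symmetric profile does.
\end{lemma}

\begin{proof}
Let $\Psi(p)$ be the right-hand side of \eqref{eq:foc} for all platforms, evaluated at the shares that $p$ induces. It is continuous. By Lemma~\ref{lem:div}(ii), all its coordinates are at least some constant $-P$ that does not depend on $p$. If all prices are at least $-P$, the logit formula bounds every $x^0_k$ away from zero. Since $1-X_k\ge x^0_k$, Lemma~\ref{lem:div}(ii) then bounds the coordinates of $\Psi(p)$ above by a constant $P'$. So $\Psi$ maps $[-P,P']^{Nd}$ into itself and has a fixed point. For identical competing platforms, $\Psi$ preserves the symmetric profiles in this box, because \eqref{eq:users} and \eqref{eq:div} have unique solutions. Brouwer's theorem applies to that set as well.
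\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:cne}]
Let $F=\{i\}$, so that $X=x^i$ and $|R|\ge2$. Fix a point of $U_F$ and a nonzero direction. We show that $Q>0$.

Call a side $k$ \emph{captured} if $X_k>27/32$. Put $\omega_k:=4/3$ on captured sides and $\omega_k:=1$ on the others. From $2|z_kz_l|\le(\omega_k/\omega_l)z_k^2+(\omega_l/\omega_k)z_l^2$ we get, for every $z\in\R^d$,
\[
2\sum_{k,l}\gamma_{kl}|z_k||z_l|\le\sum_k\beta_k\lambda_kz_k^2,\qquad\lambda_k:=\frac1{\beta_k}\sum_l(\gamma_{kl}+\gamma_{lk})\frac{\omega_k}{\omega_l}.
\]
By \eqref{eq:Qlow}, it suffices to verify the hypotheses of Lemma~\ref{lem:side} on every side, with $x=X_k$, $y_j=x^j_k$, $\rho_j=\rho^j_k$ and some $\lambda\ge\lambda_k$.

On a captured side, $\lambda_k\le\frac43\cdot\frac{27}8=\frac92$ and $Y<5/32$. Also $X_k/(1-X_k)-E_k>\frac{27}5-\frac{27}{16}>2$, so all $\rho^j_k\ge2$. Condition (a) holds with $\lambda=9/2$.

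On any other side $k$, let $\tau:=\beta_k^{-1}\sum_{l\text{ captured}}\gamma_{lk}\in[0,27/16]$. By Lemma~\ref{lem:div}(i), $T_l\le1$ on captured sides and $T_l\le27/32$ on the others. Hence
\[
E_k\le E:=\frac{27}{32}\cdot\frac{27}{16}+\frac{5\tau}{32},\qquad\lambda_k\le\lambda:=\frac{27}8-\frac\tau4 ,
\]
and $2\le\lambda\le27/8$. The function $E^2+(\lambda-2)^2$ is convex in $\tau$. At $\tau=0$ and $\tau=27/16$ it equals, respectively,
\[
\Big(\frac{729}{512}\Big)^2+\Big(\frac{11}8\Big)^2<3.92\qquad\text{and}\qquad\Big(\frac{27}{16}\Big)^2+\Big(\frac{61}{64}\Big)^2<3.76 .
\]
So it is less than $4$. By Lemma~\ref{lem:div}(iii), either (a) or (b) holds.

Thus $\pi_F$ is strictly concave on the convex set $U_F$. Any critical point is its global maximum, and by Proposition~\ref{prop:shares} it is then optimal among all price deviations. Proposition~\ref{prop:foc} and Lemma~\ref{lem:fixed} give the remaining claims.
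\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:cartel}]
Since $E_k\le1$, Lemma~\ref{lem:div}(iii) gives $2+\rho^j_k>1$. By \eqref{eq:cs}, the bracket for side $k$ in \eqref{eq:Qlow} is at least $2\sum_{i=0}^N(z^i_k)^2$. This is strict unless all $z^i_k$ vanish. Indeed, if $z^0_k\ne0$, we use $2+\rho^0_k>1$. If $z^0_k=0$, we use that the platforms' shares sum to less than one. The last term of \eqref{eq:Qlow} is at most $2\kappa\sum_iz^i\cdot\beta z^i$ in absolute value. Hence $Q>0$ in every nonzero direction, and we conclude as in the previous proof.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:identical}]
By Lemma~\ref{lem:fixed}, it suffices to show that the profit of platform $1$ is concave when its rivals charge equal prices. By uniqueness, these rivals have the same $x^j$ and the same $\xi^j$ at every point of $U_{\{1\}}$.

Fix a side and use the notation of the proofs of Lemmas~\ref{lem:div} and~\ref{lem:side}. We have $e_0=0$ and $e_2=\dots=e_N$, so $|e_2|\le\kappa/(N-1)<1$. Thus $\rho_2=\dots=\rho_N$, and either all $\rho_j\ge2$ or $|\rho_2-\rho_0|<1$. Since $2\kappa<4$, by \eqref{eq:Qlow} it suffices to prove
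\begin{equation}\label{eq:four}
\frac{v^2}x+\sum_{j\in R}(2+\rho_j)\frac{z_j^2}{y_j}-4\Big(v^2+\sum_{j\ge2}z_j^2\Big)\ge0 .
\end{equation}
If all $\rho_j\ge2$, this follows from Lemma~\ref{lem:side}(a). Otherwise we may again assume $\sum_jy_j\rho_j=x$. Let $s:=\sum_{j\ge2}s_j$, so that $y_j\le sY/2$ for $j\ge2$. Then
\[
b_0\ge M-s,\qquad b_j-4y_j\ge M-(1-s)-2sY\quad(j\ge2).
\]
Both lower bounds are at least $\nu:=M-\max\{1,2Y\}>0$. So the left side of \eqref{eq:four} is at least $(1/x-4+\nu/Y)v^2$. If $Y\ge1/2$, this coefficient is $1/(xY^2)-6>0$ by \eqref{eq:274}. If $Y<1/2$, it is $1/x-4+1/Y^2>0$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:calib}]
(i) The shares determine the prices through \eqref{eq:foc}. Equation \eqref{eq:users} then determines $w$ for $i=0$, and $a^i$ for $i\ge1$. The resulting profile is an equilibrium by Theorem~\ref{thm:cne} or~\ref{thm:cartel}.

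(ii) Theorem~\ref{thm:cartel} with $F=\gN$ gives an optimum, which is unique by strict concavity. For identical platforms it is therefore invariant under permutations.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:duopoly}]
Write $\Phi$ for the common matrix. Let $a^1=\Delta$, $a^2=0$ and $a^0=-n\one$, where $\Delta$ is chosen below. Suppose that a CNE exists along a sequence $n\to\infty$.

\emph{Step (i): The shares of both platforms stay away from $0$ and $1$.} By \eqref{eq:foc} and Lemma~\ref{lem:div}(ii), all prices are bounded below, and $p^i_k$ is bounded above whenever $x^i_k/(1-x^i_k)$ is. By \eqref{eq:users},
\[
\beta_k\log(x^1_k/x^2_k)=p^2_k-p^1_k+O(1).
\]
If $x^1_k\le x^2_k$, then $x^1_k\le1/2$, so the right side is bounded below. The same argument applies with the platforms exchanged. Thus $x^1_k/x^2_k$ is bounded away from $0$ and $\infty$. It follows that the prices and the vectors $g$ are bounded, and so $x^0\to0$. Along a subsequence, $x^1\to x\in(0,1)^d$ and $x^2\to\one-x$.

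\emph{Step (ii): The limit is determined by $\Delta$.} For platform $1$, \eqref{eq:div} gives $\xi^0_k=x^0_kg_k/\beta_k\to0$. Hence $\xi^2\to x$ and $g=(A^2)^T\xi^2$ converges. With the analogous statement for platform $2$, \eqref{eq:foc} yields
\begin{equation}\label{eq:limp}
p^1\to\beta\frac{\one}{\one-x}-2\Phi^Tx,\qquad p^2\to\beta\frac{\one}{x}-2\Phi^T(\one-x).
\end{equation}
Subtracting the two platforms' equations in \eqref{eq:users}, we obtain
\[
\Delta=\Lambda(x):=\beta\Big(\log\frac x{\one-x}+\frac\one{\one-x}-\frac\one x\Big)-(\Phi+2\Phi^T)(2x-\one).
\]
For $t\in(0,1)$ we have $1/(t(1-t))+1/t^2+1/(1-t)^2\ge12$. So the Jacobian of $\Lambda$ satisfies $v\cdot\Lambda'(x)v\ge(12-6\sigma)\,v\cdot\beta v>0$ for $v\neq0$, and $\Lambda$ is injective on $(0,1)^d$. Choose $\Delta:=\Lambda(\one/3)$. Then $x=\one/3$.

\emph{Step (iii): The second-order condition fails.} Let platform $1$ move in a direction $v$ with $v\cdot\Phi v=\sigma\,v\cdot\beta v>0$. By \eqref{eq:diff},
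\[
z^0=-\diag(x^0)\beta^{-1}A^2(v+z^0).
\]
Since $A^2$ is bounded, $z^0_k=O(x^0_k)$ and $z^2\to-v$. The terms of the outside option in \eqref{eq:Q} tend to zero, and
\[
Q\to\Big(3+\frac{2+1/2}{2/3}\Big)v\cdot\beta v-4\,v\cdot\Phi v=\Big(\frac{27}4-4\sigma\Big)v\cdot\beta v<0 .
\]
This contradicts optimality. Hence there is no CNE for large $n$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:sym}]
Suppose that a CNE exists along a sequence $n\to\infty$. Steps (i) and (ii) above apply with $\Delta=0=\Lambda(\one/2)$, so both platforms' shares tend to $1/2$. By \eqref{eq:limp}, all prices tend to $0.1$, and each profit tends to $0.05$ per side. Let platform $1$ deviate to the share $1/10$ on both sides. Its rival's share then tends to $9/10$. By \eqref{eq:users}, its own price tends to $0.1-1.9\cdot0.8+\log9>0.77$. It thus earns more than $0.07$ per side for large $n$, a contradiction.
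\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:partial}]
It suffices to treat one side with $\beta=1$. Further sides without externalities can be added, since the game then separates across sides.

Choose $1<\phi<\min\{\bar\kappa,1.01\}$ and $X^\circ\in(1/\phi,1)$. Let $D^\circ\in(0,X^\circ)$ be the positive root of $\artanh(D/X^\circ)=\phi D$. Choose $\delta\in(0,D^\circ)$ with $\phi+\delta\le\min\{\bar\kappa,1.01\}$. Set
\[
\Phi^1=\phi+\delta,\quad\Phi^2=\phi-\delta,\quad\Phi^3=0,\qquad a^0=0,\quad a^1=a-\delta X^\circ,\quad a^2=a+\delta X^\circ .
\]
The constants $a$ and $a^3$ are chosen below. Write $q:=a^3-p^3$, $X:=x^1+x^2$ and $D:=x^1-x^2$. Then $x^0=(1-X)/(1+e^q)$ and $x^3=e^qx^0$. By \eqref{eq:profit}, the cartel earns
\begin{equation}\label{eq:cartel}
\big(a-\log(1+e^q)\big)X+X\log(1-X)+\frac\phi2(X^2+D^2)+\delta(X-X^\circ)D-\sum_{i=1,2}x^i\log x^i .
\end{equation}

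\emph{Step (i): The cartel's allocation.} Consider any best response. It satisfies
\begin{equation}\label{eq:cw}
\artanh(D/X)=\phi D+\delta(X-X^\circ).
\end{equation}
Since $\artanh t\ge t+t^3/3$ for $t\in[0,1)$, we get $|D|^3/3\le\phi-1+\delta\le0.01$. So $|D|<1/2$, and likewise $D^\circ<1/2$.

We claim that $X\ne X^\circ$. At $X^\circ$ the profit is even in $D$, and it is maximized at $D=\pm D^\circ$ because $\phi X^\circ>1$. If $X^\circ$ were optimal, both points would be best responses. But the partial derivatives of \eqref{eq:cartel} in $X$ at these points differ by $2\delta D^\circ$, so they cannot both vanish.

Comparing $D$ with $-D$ and using \eqref{eq:cw}, we see that $D$ has the sign of $X-X^\circ$. If $X>X^\circ$, then $\artanh(D/X)>\phi D$, which implies $D>D^\circ$. If $X<X^\circ$, then $|D|<D^\circ$. Indeed, $|D|\ge D^\circ$ would give
\[
\artanh\frac{|D|}X\ge\artanh\frac{|D|}{X^\circ}+|D|\Big(\frac1X-\frac1{X^\circ}\Big)>\phi|D|+\delta(X^\circ-X),
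\]
contrary to \eqref{eq:cw}.

Let $H(X,D):=\sum_{i=1,2}x^i/(1-\Phi^ix^i)$ and $H^\circ:=H(X^\circ,D^\circ)$. For $|D|<1/2$ we have $x^i<3/4$, so the denominators are positive. In this region $H$ increases in $X$ and in $D\ge0$, and $H(X,D)\le H(X,|D|)$, because $\Phi^1>\Phi^2>0$. Therefore, at any best response,
\begin{equation}\label{eq:Hsign}
X-X^\circ\text{ and }H-H^\circ\text{ are nonzero and have the same sign.}
\end{equation}

\emph{Step (ii): The cartel's total share.} After maximizing over $D$, the profit \eqref{eq:cartel} has the form $f(X)-(\log(1+e^q)-a)X$. The function $f$ is bounded above and does not depend on $a$ or $q$. Let $\ell$ be a supergradient at $X^\circ$ of the concave envelope of $f$, and set $a:=\log2-\ell$. At a best response, $\log(1+e^q)-a$ is a supergradient of this envelope at $X$. Since supergradients are nonincreasing,
\begin{equation}\label{eq:qsign}
q\,(X-X^\circ)\le0 .
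\end{equation}

\emph{Step (iii): The outsider's price.} By \eqref{eq:div} and \eqref{eq:foc}, in equilibrium $p^3=1+g$ with
\[
g=\frac{x^3}{x^0+H}=\Big(e^{-q}+(1+e^{-q})\frac H{1-X}\Big)^{-1}.
\]
This increases in $q$ and strictly decreases in $X$ and $H$. Let $g^\circ$ be its value at $q=0$, $X=X^\circ$ and $H=H^\circ$. Set $a^3:=1+g^\circ$, so that $q=g^\circ-g$ in any equilibrium. If $X>X^\circ$, then \eqref{eq:Hsign} and \eqref{eq:qsign} give $q\le0$ and $g<g^\circ$, a contradiction. If $X<X^\circ$, they give $q\ge0$ and $g>g^\circ$, again a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:exerted}]
Let $\eta:=\min\{\epsilon/2,1/10\}$ and set
\[
\beta_s=1,\quad\beta_b=B,\quad\phi_{ss}=\eta,\quad\phi_{bs}=-L,\quad\phi_{bb}=\phi_{sb}=0,\quad a^0=0 .
\]
We let $L\to\infty$ and take $B=B(L)$ so large that $L^2/B\to0$. Since $\sigma\le\eta+L/(2\sqrt B)$, for large $L$ we have $\sigma<2$ and both required bounds hold. Suppose that a CNE exists along a sequence $L\to\infty$.

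Write $y^i$ for the shares on side $b$ and $x^i$ for those on side $s$. For $\{i,j\}=\{1,2\}$ put
\[
h^j:=\frac{x^j}{1-\eta x^j},\qquad c^i:=\frac{Ly^iy^j}{1-y^i}.
\]
For platform $i$, the solution of \eqref{eq:div} is
\begin{equation}\label{eq:explicit}
g_b=\frac{By^i}{1-y^i},\quad\xi^j_b=\frac{c^i}L,\quad g_s=\frac{x^i+c^ih^j}{x^0+h^j},\quad\xi^0_s=x^0g_s,\quad\xi^j_s=\frac{h^j(x^i-c^ix^0)}{x^0+h^j},
\end{equation}
together with $\xi^0_b=y^0g_b/B$.

\emph{Step (i): Side $b$.} By \eqref{eq:users} and \eqref{eq:foc},
\[
\log\frac{y^i}{y^0}+\frac1{1-y^i}=\frac{a^i_b-Lx^i}B\qquad(i=1,2).
\]
The left side is the gradient of a function of $(y^1,y^2)$ with positive definite Hessian on the open simplex, so it has a continuous inverse. Let $\bar y^0=\bar y^2=L^{-2}$ and $\bar y^1=1-2L^{-2}$. Choose $a^i_b/B$ to equal the left side at $\bar y$. For fixed $L$, we then have $y\to\bar y$ as $B\to\infty$, uniformly in $x$. We may thus enlarge $B(L)$ so that, in every CNE,
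\[
Ly^i=L\bar y^i+o(1),\qquad c^1=L/2+o(1),\qquad c^2=o(1).
\]

\emph{Step (ii): Side $s$.} Set $a^1_s:=1+L\bar y^1+9L/40$ and $a^2_s:=1+L\bar y^2$. With $m:=h^2/(x^0+h^2)$, equations \eqref{eq:users} and \eqref{eq:foc} become
\begin{align}
\log\frac{x^1}{x^0}+\frac{x^1}{x^0+h^2}&=2\eta x^1+\frac L2\Big(\frac9{20}-m\Big)+o(1),\label{eq:s1}\\
\log\frac{x^2}{x^0}+\frac{x^2}{x^0+h^1}&=2\eta x^2+o(1).\label{eq:s2}
\end{align}
By \eqref{eq:s2}, $x^2/x^0$ is bounded above, and then also away from zero. Pass to a subsequence along which the shares converge and $x^2/x^0\to r\in(0,\infty)$.

If $x^1\to1$, then \eqref{eq:s2} gives $r=1$, so $m\to1/2$. The left side of \eqref{eq:s1} tends to $+\infty$ and the right side to $-\infty$, which is impossible. If $x^1\to0$, then \eqref{eq:s2} gives $\log r+r\le1/5$, so $r<7/10$ and $\lim m<7/16<9/20$. Now the left side of \eqref{eq:s1} tends to $-\infty$ and the right side to $+\infty$. Hence all three shares on side $s$ have positive limits.

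\emph{Step (iii): The second-order condition fails.} Let platform $1$ move in the direction $z^1_b=0$, $z^1_s=1$. By \eqref{eq:diff},
\[
z^2_s=-\frac{h^2}{x^0+h^2},\qquad z^0_s=-\frac{x^0}{x^0+h^2},\qquad z^2_b=-z^0_b=-\frac LB\cdot\frac{y^0y^2}{y^0+y^2}\,z^2_s .
\]
All terms of \eqref{eq:Q} that involve $z^2_b$ or $z^0_b$ are $O(L^2/B)$. Inserting \eqref{eq:explicit} in the others gives
\[
Q=O(1)-c^1\,\frac{x^0h^2}{(x^0+h^2)^3}\Big(\frac1{(1-\eta x^2)^2}-1\Big)\to-\infty .
\]
This contradicts optimality. Hence there is no CNE for large $L$.
\end{proof}

\end{document}
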